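# The Exact Threshold for Variable Selection with Length-biased Data When the Censoring Mechanism Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection with right-censored length-biased data has relied on weights that ignore the effect of covariates on censoring. We let the residual censoring time depend on every covariate and on the survival time itself, but not additionally on the time from onset to enrolment. A covariate is active if it has a nonzero coefficient in the linear regression of $t$-year survival status for some $t$ in a given interval. We assume bounded covariates, $\ell_1$ bounds on the coefficients and on the rows of the inverse Gram matrix, survival times bounded away from zero, and regular, positive failure and dropout densities just after enrolment. Let there be $n$ subjects, $p\to\infty$ covariates and at most $s\le\min(n^{1/4},p/2)$ active ones, with $m=n/\log p\to\infty$. We prove that the standardized signal needed for exact selection has the sharp minimax threshold
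$$\sqrt{\frac{2\log m}{n}}\Big(\sqrt{\log p+\tfrac14\log m}+\sqrt{\log s}\Big).$$
A two-stage procedure that fits no censoring model attains it. For regression on a fixed transformation of the survival time, Lipschitz outside the interval, the usual order $\sqrt{\log p/n}$ is attainable exactly when the transformation has half a Sobolev derivative.

*Key words and phrases:* Dependent censoring; High-dimensional variable selection; Length-biased data; Log-correlated field; Sharp threshold.

## 1. Introduction

A prevalent cohort study recruits people who already have a disease and follows them until death or dropout. If onsets occur at a constant rate, the chance of recruitment is proportional to the survival time, so the sample is length-biased. Nonparametric estimation from such data was developed by Vardi (1989) and Asgharian and Wolfson (2005). For regression, Shen et al. (2009) introduced estimating equations weighted by the censoring distribution. Weights of this kind remain in use (Feng et al., 2026).

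He et al. (2020) brought high-dimensional variable selection to this setting by penalizing those equations under the accelerated failure time (AFT) model. They assume that censoring is independent of the covariates. Their reason is that a censoring model could be fitted only if one already knew which covariates belong in it. This leaves a basic question. How strong must a risk factor be if it is to be found without knowing what drives dropout?

For cohorts followed from onset, dependent censoring destroys identifiability (Tsiatis, 1975). Recording the responsible covariates does not restore uniform consistency unless their effect is restricted (Robins and Ritov, 1997). Length-biased data offer one known escape. The time from onset to enrolment is never censored, and it inherits an AFT model with independent errors (Yamaguchi, 2003; Keiding et al., 2011; Roy et al., 2019). That approach discards the follow-up, and it does not cover effects that change with time.

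Our first contribution, Theorem 1, answers the question with an exact constant, for effects that may occur at unknown times. It holds under the boundedness and local regularity conditions of Section 5, and its lower bound requires $s\le\min(n^{1/4},p/2)$. The benchmark is the threshold $\sqrt{2\log p}+\sqrt{2\log s}$ of the Gaussian sequence model (Butucea et al., 2018). Unknown censoring changes it in two ways. The variance is inflated by the factor $\log m$, and the search over time costs as much as multiplying the number of covariates by $m^{1/4}$. The threshold still tends to zero whenever $\log p=o(n)$.

Our second contribution, Theorem 2, identifies which summaries of the survival time escape the logarithmic loss. The boundary is the Sobolev space $H^{1/2}$. The AFT coefficients lie on the favourable side of it, and $t$-year survival does not.

Several ideas are borrowed. Our pseudo-response is a censoring unbiased transformation in the sense of Fan and Gijbels (1994). Delayed entry shifts one competing time against the other, much as covariates do in Heckman and Honoré (1989). The first stage uses the linear program of Cai et al. (2011). The lower bound resembles the detection of a path in a tree (Arias-Castro et al., 2008), and its truncation argument is adapted from Gaussian multiplicative chaos (Berestycki, 2017).

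Section 2 gives the model. Sections 3 and 4 construct the procedure, Section 5 states the results, and Section 6 discusses their limits. The proofs follow as Supplementary Materials.

## 2. Notation and Model

### 2.1 Length-biased data

Let $X=(1,X_1,\dots,X_p)^T$ be the covariates, $\tilde T$ the survival time, and $\tilde C\in(0,\infty]$ the time for which a subject would stay under follow-up. Their joint law in the target population is $F$, and $\mu=E_F\tilde T$. No independence is assumed.

For a sampled subject, $(X,T,C)$ has law $t\,F(dx,dt,dc)/\mu$. Given $(X,T,C)$, the time $A$ from onset to enrolment is uniform on $(0,T)$. Put
$$V=T-A,\qquad R=\min(V,C),\qquad Y=A+R,\qquad \delta=\mathbf 1(V\le C).$$
We observe $n$ independent copies of $(X,Z)$, where $Z=(Y,R,\delta)$. Expectations for a sampled subject are written $E$.

The usual assumption is that, given $X$, incidence is stationary and $C$ is independent of $(A,V)$. Our model includes this case, and also the case where it holds only given further, unobserved, variables.

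A change of variables shows that, for bounded $g$ and $0<v<y$,
$$\begin{aligned}
E\{g(X);Y\in dy,R\in dv,\delta=1\}&=\mu^{-1}E_F\{g(X);\tilde T\in dy,\tilde C\ge v\}\,dv,\\
E\{g(X);Y\in dy,R\in dv,\delta=0\}&=\mu^{-1}E_F\{g(X);\tilde T>y,\tilde C\in dv\}\,dy.
\end{aligned}\tag{2.1}$$
Write $\bar F(y,v)=F(\tilde T>y,\tilde C>v)$. Where $\bar F$ is Lipschitz, failures and dropouts thus have densities $-\partial_y\bar F/\mu$ and $-\partial_v\bar F/\mu$.

### 2.2 Regression coefficients

Let $\Gamma=E_FXX^T$ and $\Omega=\Gamma^{-1}$, with rows $\Omega_j^T$. Fix $I=[t_1,t_2]$ with $t_1<t_2$, and define
$$\boldsymbol\beta(t)=\Omega E_F\{X\mathbf 1(\tilde T>t)\},\qquad \mathcal A=\{1\le j\le p:\beta_j\not\equiv0\text{ on }I\}.$$
If $F(\tilde T>t\mid X)$ is linear in $X$, then $\boldsymbol\beta(t)$ is its coefficient vector. Otherwise it gives the best linear approximation.

More generally, put $\boldsymbol\beta^\phi=\Omega E_F\{X\phi(\tilde T)\}$. In the AFT model $\log\tilde T=X^T\boldsymbol\beta+e$ with $E_F(e\mid X)=0$, we have $\boldsymbol\beta=\boldsymbol\beta^{\log}$.

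## 3. Methodology

### 3.1 Estimating equations without a censoring model

Let $u(y,v)$ be Lipschitz on $\{0\le v\le y\}$ with $u(y,y)=0$. Define
$$\mathcal Du(Z)=-\delta\,u_v(Y,R)+(1-\delta)\,u_y(Y,R),$$
where a partial derivative is set to zero wherever it does not exist.

Condition on $(X,T,C)$ and let $c=\min(C,T)$. As $V$ runs over $(0,T)$, the point $(Y,R)$ moves at unit speed from $(T,0)$ to $(T,c)$ with $\delta=1$, and then to $(c,c)$ with $\delta=0$. Hence
$$T\,E(\mathcal Du\mid X,T,C)=-\int_0^cu_v(T,v)\,dv+\int_c^Tu_y(y,c)\,dy=u(T,0).\tag{3.1}$$
The censoring time has cancelled. If $u(t,0)=\phi(t)$ on the support of $\tilde T$, then $E(X\,\mathcal Du)=\Gamma\boldsymbol\beta^\phi/\mu$.

When $\phi(0)=0$, the choice $u=\phi(y-v)$ gives the familiar statistic $\phi'(A)$, which ignores follow-up. Other choices can have far smaller variance.

### 3.2 A pseudo-response for survival status

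Given a bandwidth $h$ and $t\in I$, let $\tau=\tau(t)=t_1+h\lfloor(t-t_1)/h\rfloor$. Given $\kappa>0$, let $(r,\vartheta)$ be the polar coordinates of $(y-\tau,\kappa v)$, with $0\le\vartheta\le\pi$. Set
$$u=(1-v/y)\,u^\circ,\qquad u^\circ=\tfrac12+\min(r/h,1)\big(\tfrac12-\vartheta/\pi\big).$$
Then $u(y,0)$ rises linearly from 0 to 1 on $[\tau-h,\tau+h]$. Our pseudo-response is
$$\psi_{t,\kappa}(Z)=\mathcal Du(Z)+\delta h^{-1}\mathbf 1(R\le h)\{\mathbf 1(Y>t)-u(Y,0)\}.$$
For $h<t_1/2$, (3.1) gives
$$T\,E(\psi_{t,\kappa}\mid X,T,C)=\mathbf 1(T>t)-(1-C/h)_+\{\mathbf 1(T>t)-u(T,0)\}.\tag{3.2}$$
The last term vanishes unless both $|T-\tau|\le h$ and $C<h$. A bounded density for $(\tilde T,\tilde C)$ therefore gives bias $O(h^2)$.

## 4. Implementation

### 4.1 The two-stage algorithm

Subjects are indexed by $i$, with covariate vectors $X_{(i)}$.

*Stage 1.* From the first $n_1$ subjects and a known lower bound $t_0>0$ for $\tilde T$, compute
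$$\widetilde{\mathbf X}=\frac1{n_1t_0}\sum_{i\le n_1}\mathbf 1(A_i\le t_0)X_{(i)}X_{(i)}^T,$$
whose mean is $\Gamma/\mu$. With $e_j$ the $j$th unit vector, solve
$$\hat\omega_j\in\arg\min\{\|\omega\|_1:\|\widetilde{\mathbf X}\omega-e_j\|_\infty\le\lambda_1\}.$$
For each centre $\tau$, let $B_\tau=[\tau,\tau+\sqrt h]\times[0,\sqrt h]$. For $k=0,1$, put
$$\hat g_{kj}(\tau)=\frac1{n_1h}\sum_{i\le n_1}(\hat\omega_j^TX_{(i)})^2\,\mathbf 1\{\delta_i=k,(Y_i,R_i)\in B_\tau\}.$$
Set $\hat\kappa_j=(\hat g_{0j}/\hat g_{1j})^{1/2}$ and $\hat\sigma_j^2=(\hat g_{0j}\hat g_{1j})^{1/2}/(4\pi)$.

*Stage 2.* For $t$ in the grid $\mathcal T=I\cap(t_1+h^2\mathbb Z)$, compute
$$\hat\beta_j(t)=\frac1{n-n_1}\sum_{i>n_1}\hat\omega_j^TX_{(i)}\,\psi_{t,\hat\kappa_j(\tau(t))}(Z_i).$$
Select
$$\hat{\mathcal A}=\Big\{1\le j\le p:\max_{t\in\mathcal T}|\hat\beta_j(t)|/\hat\sigma_j(\tau(t))>\lambda_2\Big\}.$$
If any quantity is undefined, return the empty set. The computation consists of $p$ linear programs and polynomially many averages.

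### 4.2 Tuning parameter selection

Write $m=n/\log p$ and $\ell=\log p+\frac14\log m$. For a fixed $\epsilon\in(0,1)$, take
$$h=m^{-1/4},\quad n_1=\Big\lceil\frac n{(\log m)^{1/4}}\Big\rceil,\quad\lambda_1=\frac{(\log m)^{1/4}}{\sqrt m},\quad\lambda_2=\Big(1+\frac\epsilon2\Big)\sqrt{\frac{2\ell\log m}n}.$$
None of these depends on $F$ or on the number of active covariates.

## 5. Theoretical properties

Fix $M$, a modulus of continuity $\varpi$, and $0<r_0<t_0\le t_1-r_0$. Let $\mathcal Q=[t_1-r_0,t_2+r_0]\times[0,r_0]$ and
$$\bar F_j(y,v)=E_F\{(\Omega_j^TX)^2;\tilde T>y,\tilde C>v\}.$$
We use the following conditions.

(A) $\tilde T\ge t_0$, $\mu\le M$ and $\|X\|_\infty\le1$.

(B) $\|\Omega_j\|_1\le M$ for all $j$, and $\|\boldsymbol\beta(t)\|_1\le M$ for $t\in I$.

(C) On $\mathcal Q$, $\bar F$ is $M$-Lipschitz and $(\tilde T,\tilde C)$ has a density bounded by $M$.

(D) On $\mathcal Q$, for $1\le j\le p$, the derivatives $-\partial_y\bar F_j$ and $-\partial_v\bar F_j$ exist, are at least $1/M$, and have modulus of continuity $\varpi$.

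Conditions (C) and (D) concern only the beginning of follow-up. They ask for no sparsity or smoothness in the dependence of censoring on $X$. Define
$$\sigma_j^2(t)=\frac\mu{4\pi}\sqrt{\partial_y\bar F_j(t,0)\,\partial_v\bar F_j(t,0)},\qquad b(F)=\min_{j\in\mathcal A}\sup_{t\in I}\frac{|\beta_j(t)|}{\sigma_j(t)},$$
with $b(F)=\infty$ if $\mathcal A$ is empty.

The lower bounds hold in a much smaller model. Call a law $F_0$ of $(\tilde T,\tilde C)$ *regular* if:

- $\tilde T\ge t_0$ and $\mu<\infty$;
- $\bar F_0$ is continuously differentiable on $\mathcal Q$, with strictly negative partial derivatives;
- $F_0$ has a density on $\mathcal Q$ that is bounded above and away from zero.

Let $\mathcal L(F_0)$ consist of the laws under which $(\tilde T,\tilde C)$ has marginal $F_0$, the covariates $X_1,\dots,X_p$ are independent uniform signs, and $F(\tilde T>t\mid X)=X^T\boldsymbol\beta(t)$ for all $t$.

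In this class $\Omega$ is the identity, $\|\boldsymbol\beta(t)\|_1\le1$ and $\bar F_j=\bar F_0$. So (A)–(D) hold with $M$ and $\varpi$ determined by $F_0$, and every $\sigma_j^2$ equals
$$\sigma_0^2(t)=\frac{\mu\,S(t)}{4\pi}\sqrt{\lambda_T(t)\lambda_C(t)}.$$
Here $S$ and $\lambda_T$ are the survival and hazard functions of $\tilde T$, and $\lambda_C(t)$ is the initial dropout hazard of subjects enrolled at duration $t$.

**Theorem 1.** *Let $p\to\infty$, $\log p=o(n)$, $1\le s\le p$ and $\epsilon\in(0,1)$. Put*
$$\rho_n=\sqrt{\frac{2\log m}n}\Big(\sqrt{\log p+\tfrac14\log m}+\sqrt{\log s}\Big).$$

*(i) $\Pr(\hat{\mathcal A}=\mathcal A)\to1$ uniformly over the laws that satisfy (A)–(D), $|\mathcal A|\le s$ and $b(F)\ge(1+\epsilon)\rho_n$.*

*(ii) Suppose also that $s\le\min(n^{1/4},p/2)$. For every regular $F_0$ and every sequence of selectors $\check{\mathcal A}$, which may be randomized and may use $F_0$ and $s$,*
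$$\inf\big\{\Pr\nolimits_F(\check{\mathcal A}=\mathcal A):F\in\mathcal L(F_0),\ |\mathcal A|\le s,\ b(F)\ge(1-\epsilon)\rho_n\big\}\to0.$$

**Remark 1.** If $p=n^\alpha$ and $s=n^\nu$, with $0\le\nu\le1/4$ and $\nu<\alpha$, then
$$\rho_n\sim\big(\sqrt{2\alpha+1/2}+\sqrt{2\nu}\big)\frac{\log n}{\sqrt n}.$$
If instead $\log p=n^\alpha$ with $0<\alpha<1$, and $s\le n^{1/4}$, then $\rho_n\sim\{2(1-\alpha)\log n\log p/n\}^{1/2}$.

For the second result, recall that $H^{1/2}$ is the space of $f\in L^2(\mathbb R)$ with $\int(1+\zeta^2)^{1/2}|\hat f(\zeta)|^2d\zeta<\infty$.

**Theorem 2.** *Let $p\to\infty$ and $\log p=o(n)$. Let $\phi=\phi_1+\phi_2$, where $\phi_1$ is Lipschitz on $[t_0,\infty)$ and $\phi_2\in L^2(\mathbb R)$ vanishes outside $I$. Consider the recovery of $\{j\ge1:\beta_j^\phi\ne0\}$ when every nonzero slope has size at least $c\sqrt{\log p/n}$.*

*(i) If $\phi_2\in H^{1/2}$, then for some constant $c$ there is a selector whose success probability tends to one, uniformly over the laws satisfying (A)–(C) and $\|\boldsymbol\beta^\phi\|_1\le M$.*

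*(ii) If $\phi_2\notin H^{1/2}$, then for every $c$ and every regular $F_0$, the worst-case success probability of any selector over $\mathcal L(F_0)$ tends to zero. This holds even with exactly one nonzero slope.*

Part (i) covers $\phi=\log$, which is the AFT model. Part (ii) covers every such $\phi$ with a jump inside $I$.

**Remark 2.** The lower bounds do not depend on unmeasured confounding. They remain true if $C$ is required to be independent of $(A,V)$ given the recorded covariates, provided that these include one auxiliary continuous variable whose effect is unrestricted. See Section S6.

## 6. Discussion

The logarithmic loss comes from dropout immediately after enrolment. If $C\ge c_0$ for a known $c_0>0$, then $\delta\mathbf 1(R\le c_0,Y>t)/\min(c_0,Y)$ is a bounded pseudo-response with no bias. A short period of guaranteed follow-up therefore removes the variance inflation, whatever causes dropout afterwards.

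The results have limits. The model requires stationary incidence. It also excludes dropout that depends on $A$ given $(X,T)$, such as withdrawal triggered by imminent death. The upper bound holds for every $s$, but we have not proved that it is sharp in general for $s>n^{1/4}$. Finally, some remainders decay only logarithmically, and we have not studied the procedure numerically.

## Supplementary Materials

Throughout, $K$ denotes a constant that may change from line to line, and $n$ is large. We use repeatedly that $e^\ell=pm^{1/4}$ and $\ell/n\le K(\log m)/m$.

### S1. The variance of the pseudo-response

Let $\omega_j=\mu\Omega_j$. By (2.1), the measure $E\{(\omega_j^TX)^2;Y\in dy,R\in dv,\delta=k\}$ has density $g_{kj}$ inside $\mathcal Q$, where
$$g_{1j}=-\mu\,\partial_y\bar F_j,\qquad g_{0j}=-\mu\,\partial_v\bar F_j.$$
Under (A)–(D) these functions are equicontinuous, bounded, and bounded away from zero.

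**Lemma 1.** *Assume (A)–(D). Uniformly in $F$, $j$, $t\in I$ and $\kappa$ in a compact subset of $(0,\infty)$, we have $|\psi_{t,\kappa}|\le K\{1+1/\max(r,h)\}$ and*
$$E(\omega_j^TX\,\psi_{t,\kappa})^2=\frac{\log(1/h)}{2\pi}\big\{\kappa g_{1j}(\tau,0)+\kappa^{-1}g_{0j}(\tau,0)+o(1)\big\}.$$

*Proof.* We have $|\nabla u^\circ|\le K/\max(r,h)$ and $|\nabla(1-v/y)|\le K/y$. For $y\le\tau/2$,
$$u^\circ=\pi^{-1}\arctan\{\kappa v/(\tau-y)\}\le Ky,$$
and the bound $0\le u^\circ\le Ky$ is immediate for larger $y$. Hence $\nabla u=(1-v/y)\nabla u^\circ+O(1)$. The second term of $\psi_{t,\kappa}$ is at most $1/h$ in size and is supported in $\{r\le(1+\kappa)h\}$. This proves the pointwise bound.

Fix a small $\varrho>0$. The region $r\le(1+\kappa)h$ has area $O(h^2)$, so it contributes $O(1)$ to the expectation. The region $r\ge\varrho$ contributes $O(\varrho^{-2})$. Between them,
$$\psi_{t,\kappa}=\{1+O(\varrho)\}\frac{\delta\kappa\cos\vartheta+(1-\delta)\sin\vartheta}{\pi r}+O(1).$$
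Integrate the square against $g_{kj}$, using $dy\,dv=\kappa^{-1}r\,dr\,d\vartheta$. Divide by $\log(1/h)$, let $h\to0$, and then let $\varrho\to0$. ∎

At $\kappa=(g_{0j}/g_{1j})^{1/2}(\tau,0)$, the second moment is $\{1+o(1)\}\sigma_j^2(\tau)\log m$.

### S2. Proof of Theorem 1(i)

All estimates below are uniform over the class. Put $d_n=(\ell\log m/n)^{1/2}$. Then $\rho_n\asymp d_n$ and $h^2\le\lambda_1=o(d_n)$.

*Step 1: the first stage.* By Hoeffding's inequality and a union bound, two statements hold with probability tending to one. First,
$$\|\widetilde{\mathbf X}-\Gamma/\mu\|_{\max}\le K(\log p/n_1)^{1/2}=o(\lambda_1).$$
Second, every entry of every matrix
$$(n_1h)^{-1}\sum_{i\le n_1}X_{(i)}X_{(i)}^T\mathbf 1\{\delta_i=k,(Y_i,R_i)\in B_\tau\}$$
is within $Kh^{-1}(\ell/n_1)^{1/2}=o(1)$ of its mean. From now on, condition on a first-stage sample with both properties.

Since $\|\omega_j\|_1\le M^2$, the vector $\omega_j$ is feasible for the linear program. So $\|\hat\omega_j\|_1\le M^2$, and $\Delta_j=\hat\omega_j-\omega_j$ satisfies
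$$\|\Gamma\Delta_j/\mu\|_\infty\le2\lambda_1,\qquad E_F(\Delta_j^TX)^2\le\|\Delta_j\|_1\|\Gamma\Delta_j\|_\infty\le K\lambda_1.\tag{S.1}$$
If $(Y,R)\in\mathcal Q$, then $A\le t_2+r_0$, an event of conditional probability at most $(t_2+r_0)/T$. Therefore
$$E\{(\Delta_j^TX)^2;(Y,R)\in\mathcal Q\}\le K\lambda_1.\tag{S.2}$$

Now $\lambda_1/h\to0$. The second property, (S.2) and equicontinuity give $\hat g_{kj}(\tau)=g_{kj}(\tau,0)+o(1)$ uniformly. Thus $\hat\kappa_j$ and $\hat\sigma_j$ are uniformly consistent.

*Step 2: bias and variance.* Write $\psi$ for the pseudo-response in $\hat\beta_j(t)$. By (3.2), (C), (S.1) and (B),
$$E\hat\beta_j(t)=\hat\omega_j^T\Gamma\boldsymbol\beta(t)/\mu+O(h^2)=\beta_j(t)+O(\lambda_1).$$
The function $\psi$ is bounded outside $\mathcal Q$, so (S.2) gives
$$E(\Delta_j^TX\,\psi)^2\le K\lambda_1h^{-2}+K=o(\log m).$$
With Lemma 1, this shows that $E(\hat\omega_j^TX\,\psi)^2=\{1+o(1)\}\sigma_j^2(\tau)\log m$.

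Let $G_j(t)=\hat\beta_j(t)-E\hat\beta_j(t)$, defined for all $t\in I$. Its summands are bounded by $K/h$, and $\ell/(nh)=o(d_n)$. Bernstein's inequality gives, for $0<z\le3\ell$,
$$\Pr\Big\{|G_j(t)|/\hat\sigma_j(\tau)>\sqrt{2z\log m/n}+o(d_n)\Big\}\le2e^{-z}.\tag{S.3}$$

*Step 3: inactive covariates.* Apply (S.3) with $z=\ell+\sqrt\ell$ to the at most $Ke^\ell$ pairs $(j,\tau)$. To pass from the centres to $\mathcal T$, note that
$$\psi_{t,\kappa}-\psi_{\tau,\kappa}=-\delta h^{-1}\mathbf 1(R\le h,\ \tau<Y\le t)$$
has second moment $O(1)$. Bernstein's inequality with exponent $3\ell$, applied to the at most $Ke^{2\ell}$ pairs $(j,t)$, gives
$$\max_{j,t}|G_j(t)-G_j(\tau(t))|\le K\sqrt{\ell/n}+K\ell/(nh)=o(d_n)$$
with probability tending to one. So the statistics of all $j\notin\mathcal A$ are at most $\{\sqrt2+o(1)\}d_n<\lambda_2$.

*Step 4: active covariates.* By (A)–(C), each $\beta_j$ is $M^2$-Lipschitz on $I$. Hence for each $j\in\mathcal A$ there is a $t^{(j)}\in\mathcal T$ with
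$$|\beta_j(t^{(j)})|/\hat\sigma_j\ge(1+\epsilon)\rho_n-o(d_n).$$
Apply (S.3) at these at most $s$ points, with $z=\log s+\sqrt\ell$. With probability tending to one, every active statistic is at least
$$(1+\epsilon)\rho_n-\sqrt{2\log s\log m/n}-o(d_n)\ge\{1+\epsilon-o(1)\}\sqrt2\,d_n>\lambda_2.\qquad∎$$

### S3. Tools for the lower bounds

Fix a regular $F_0$, and let $P_0$ be the corresponding law of $Z$. Call $w$ *admissible* if it is $C^2$ on $\mathbb R\times[0,\infty)$ and vanishes outside $\mathcal Q$ and near the three sides of $\mathcal Q$ other than its base.

Take admissible $w_1,\dots,w_p$ such that $\sum_j|\partial_y\partial_vw_j|$ is at most half the density of $F_0$ on $\mathcal Q$. Let the covariates be independent uniform signs. Given $X$, let $(\tilde T,\tilde C)$ have law
$$F_0+\sum_jX_j\,\partial_y\partial_vw_j\,dy\,dv.$$
This is a probability law with survival function $\bar F_0+\sum_jX_jw_j$. The resulting $F$ lies in $\mathcal L(F_0)$ and has $\beta_j(t)=w_j(t,0)$.

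By (2.1), the density of one observation, relative to $P_0$ and independent uniform signs, is
$$1+\sum_jX_j\gamma[w_j](Z)\ge\tfrac12,\qquad\gamma[w]=\delta\frac{w_y}{\partial_y\bar F_0}+(1-\delta)\frac{w_v}{\partial_v\bar F_0}.\tag{S.4}$$
Here $\gamma[w]=0$ outside $\mathcal Q$, and
$$P_0\gamma[w]^2=\frac1\mu\iint_{\mathcal Q}\Big(\frac{w_y^2}{|\partial_y\bar F_0|}+\frac{w_v^2}{|\partial_v\bar F_0|}\Big)dy\,dv.\tag{S.5}$$

For $|f|<1$, let $\mathsf P_f$ be the law of $n$ independent pairs $(Z_i,x_i)$, where $Z_i\sim P_0$ and $x_i$ is a sign with conditional mean $f(Z_i)$. We call $(x_1,\dots,x_n)$ a column.

If $\|f\|_\infty+\|f'\|_\infty\to0$ and $\lambda\in(0,1)$ is fixed, then for all $z>0$,
$$\mathsf P_f\Big\{\log\frac{d\mathsf P_f}{d\mathsf P_{f'}}>\frac{1+\lambda+o(1)}2\,nP_0(f-f')^2+z\Big\}\le e^{-\lambda z}.\tag{S.6}$$
To see this, write the likelihood ratio of one pair as $1+U$, with $U=x(f-f')/(1+xf')$. Under $f'$, $U$ is uniformly small, has mean zero, and has variance $\{1+o(1)\}P_0(f-f')^2$. Taylor's formula gives
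$$E_f(1+U)^\lambda=E_{f'}(1+U)^{1+\lambda}\le1+\tfrac12\lambda\{1+\lambda+o(1)\}P_0(f-f')^2,$$
and Markov's inequality yields (S.6).

**Lemma 2.** *Let $\mathsf P_0,\mathsf P_1,\mathsf P_*$ be laws of $\mathbf Z=(Z_1,\dots,Z_n)$ and one column, with the same marginal for $\mathbf Z$. Draw $\mathcal A$ uniformly among the subsets of size $s'$, where $1\le s'\le p/2$. Given $\mathbf Z$, draw $p$ independent columns, from $\mathsf P_1$ for $j\in\mathcal A$ and from $\mathsf P_0$ otherwise. Suppose that for some $k_n\to\infty$, with $c_n=\max(1,s'/k_n)$, both*
$$\mathsf P_*\wedge(p/k_n)\mathsf P_0\qquad\text{and}\qquad\mathsf P_*\wedge c_n\mathsf P_1$$
*have total mass tending to one. Then every selector recovers $\mathcal A$ with probability tending to zero.*

*Proof.* Both measures lie below $\mathsf P_*$, so their minimum also has mass tending to one. Given $\mathbf Z$, write this minimum as $q\bar{\mathsf P}$ with $\bar{\mathsf P}$ a probability. Then $q\to1$ in probability, and conditionally on $\mathbf Z$,
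$$\mathsf P_0\ge(k_nq/p)\bar{\mathsf P},\qquad\mathsf P_1\ge(q/c_n)\bar{\mathsf P}.$$

We may therefore generate the data as follows. Mark each inactive column with probability $k_nq/p$ and each active column with probability $q/c_n$, independently. Draw the marked columns from $\bar{\mathsf P}$ and the others from the residual laws. The numbers $N_0,N_1$ of marked inactive and active columns satisfy $N_0\to\infty$ in probability and $\Pr(N_1\ge1)\to1$.

Reveal the marks and the status of all unmarked columns. The marked part of $\mathcal A$ is still uniform over $\binom{N_0+N_1}{N_1}$ possibilities. The success probability is thus at most $\Pr(N_1=0)+E(N_0+1)^{-1}\to0$. ∎

### S4. Proof of Theorem 1(ii)

Choose $\eta>0$ so small that $(1-8\eta)/(1+\sqrt\eta)>1-\epsilon$.

*Step 1: logarithmic peaks.* Put
$$r_+=m^{-\eta},\qquad r_-=m^{-1/4+\eta},\qquad L=\log(r_+/r_-)=\tfrac14(1-8\eta)\log m.$$
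In this section $\tau$ ranges over a grid of spacing $r_-$ in $I$, which has $N\asymp1/r_-$ points. Let $\kappa_\tau^2=(\partial_v\bar F_0/\partial_y\bar F_0)(\tau,0)$ and $r_\tau=|(y-\tau,\kappa_\tau v)|$.

Take a $C^1$ function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$ that vanishes outside $[\log r_-,\log r_+]$ and equals one on $[\log r_-+1,\log r_+-1]$. Define
$$w_\tau=\frac{2\sigma_0(\tau)}{\sqrt{nL}}\int_{\log r_\tau}^\infty\chi(z)\,dz,\qquad\gamma_\tau=\gamma[w_\tau].$$
Then $w_\tau$ is admissible, $\gamma_\tau$ is supported in $\{r_-\le r_\tau\le r_+\}$, and
$$|\gamma_\tau|\le\frac{K(nL)^{-1/2}}{\max(r_\tau,r_-)},\qquad|\partial_y\partial_vw_\tau|\le\frac{K(nL)^{-1/2}}{\max(r_\tau,r_-)^2}.\tag{S.7}$$

Since $r_+\to0$, we may freeze the derivatives of $\bar F_0$ at $(\tau,0)$ in (S.5), at the cost of a factor $1+o(1)$. Polar coordinates then give, uniformly in $\tau$ and $d\in[r_-,2r_+]$,
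$$nP_0\gamma_\tau^2=1+o(1),\qquad nP_0(\gamma_\tau^2;r_\tau>d/2)=q_d+o(1),\qquad q_d=\frac{\log(r_+/d)}L.\tag{S.8}$$
The height of the peak satisfies
$$w_\tau(\tau,0)/\sigma_0(\tau)=\{1+o(1)\}\sqrt{(1-8\eta)\log m/n}.$$

*Step 2: the prior.* Let $a_0=\sqrt{2(1-8\eta)\ell}$. By passing to subsequences, we may assume that one of two cases holds for all $n$.

- Case 1: $\log s\le\eta\ell$. Take $s'=1$ and $a=a_0$.
- Case 2: $\log s>\eta\ell$. Take $s'=s$ and $a=a_0+\sqrt{2(1-8\eta)\log s}$.

Choose $\mathcal A$ uniformly among the sets of size $s'$. For $j\in\mathcal A$, choose independent uniform grid points $\tau_j$ and put $w_j=aw_{\tau_j}$. Put $w_j=0$ otherwise. By the choice of $\eta$, each active covariate has standardized signal at least $(1-\epsilon)\rho_n$.

We must check that these perturbations define laws, and reduce to independent columns. Note that $a^2/(nL)\le K/m$, so $\|a\gamma_\tau\|_\infty\to0$.

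In Case 1, (S.7) gives $|\partial_y\partial_vw_j|\le Km^{-2\eta}$, so the construction of Section S3 applies. By (S.4), the columns are independent given $\mathbf Z$.

In Case 2, $\ell=O(\log n)$ and $m\ge n/(K\log n)$. The number of $\tau_j$ at a given grid point is binomial, with mean at most $Kn^{1/4}r_-=o(m^{3\eta/2})$. By Chernoff's bound, with prior probability tending to one no point receives more than $m^{3\eta/2}$ of them. Also
$$\sum_\tau\max(r_\tau,r_-)^{-2}\le Kr_-^{-2},$$
because $r_\tau\ge|y-\tau|$. On that prior event, (S.7) gives, with $f_j=\gamma[w_j]$,
$$\sum_j|\partial_y\partial_vw_j|\le Km^{-\eta/2},\qquad\sum_jf_j^2\le Km^{-1/2}.$$
So the construction of Section S3 applies again.

Now compare (S.4) with the density $\prod_j(1+X_jf_j)$. Distinct products of signs are orthonormal, so the squared $L^2$ distance between the two densities is
$$P_0\Big\{\prod_j(1+f_j^2)-1-\sum_jf_j^2\Big\}\le P_0\Big(\sum_jf_j^2\Big)^2\le\frac{Ksa^2}{n\sqrt m}=o(1/n).$$
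As (S.4) is at least $1/2$, their $\chi^2$ divergence is $o(1/n)$. The laws of the two samples are therefore $o(1)$ apart in total variation.

In both cases it now suffices to verify the hypotheses of Lemma 2, with $\mathsf P_0$ the law of a column of uniform signs and
$$\mathsf P_1=N^{-1}\sum_\tau\mathsf P_{a\gamma_\tau},\qquad\mathsf P_*=N^{-1}\sum_\tau\mathsf P_{a_0\gamma_\tau}.$$

*Step 3: comparison with an inactive column.* Let
$$\Lambda_\tau=\prod_i\{1+a_0x_i\gamma_\tau(Z_i)\},\qquad\Lambda=N^{-1}\sum_\tau\Lambda_\tau=\frac{d\mathsf P_*}{d\mathsf P_0}.$$
We show that $\Lambda/p\to0$ in $\mathsf P_*$-probability. Fix $\tau$, and write $\mathsf E$ for expectation under $\mathsf P_{a_0\gamma_\tau}$. All bounds are uniform in $\tau$.

Let $d$ range over the $O(\ell)$ values $2^kr_-\le2r_+$, $k\ge0$. Let $\Lambda^{(d)}$ be the part of the product $\Lambda_\tau$ that comes from observations with $r_\tau>d/2$. Apply (S.6) with
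$$f=a_0\gamma_\tau\mathbf 1(r_\tau>d/2),\quad f'=0,\quad\lambda=\eta/2,\quad z=\eta\ell/4.$$
By (S.8) and a union bound, the event
$$\mathcal G=\{\log\Lambda^{(d)}\le a_0^2q_d/2+\eta\ell\text{ for all }d\}$$
has probability tending to one.

We bound the contribution of each grid point $\tau'$ to $\Lambda$. If $|\tau'-\tau|>2r_+$, then $\gamma_\tau$ and $\gamma_{\tau'}$ have disjoint supports, and $\mathsf E\Lambda_{\tau'}=1$.

If $d\le|\tau'-\tau|<2d$, then $r_{\tau'}\ge d/2$ on $\{r_\tau\le d/2\}$. By (S.7),
$$nP_0(|\gamma_\tau\gamma_{\tau'}|;r_\tau\le d/2)\le\frac K{Ld}\iint_{r_\tau\le d/2}\frac{dy\,dv}{r_\tau}\le\frac KL.$$
Changing measure to $\mathsf P_0$ cancels the factor $\Lambda^{(d)}$, so
$$\mathsf E\{\Lambda_{\tau'}/\Lambda^{(d)}\}=\{1+a_0^2P_0(\gamma_\tau\gamma_{\tau'};r_\tau\le d/2)\}^n\le e^{K\ell/L}=e^{o(\ell)}.$$
This bound also holds for $\tau'=\tau$ with $d=r_-$, where the ratio equals one.

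The proportion of grid points assigned to a given $d$ is at most $Kd$. Hence
$$\mathsf E(\Lambda;\mathcal G)\le1+e^{\eta\ell+o(\ell)}\sum_dd\,e^{a_0^2q_d/2}.$$
The summand is a constant times a power of $d$, so it is largest at an endpoint of $[r_-,2r_+]$. Since $r_-e^\ell=pm^\eta\le pe^{4\eta\ell}$,
$$\mathsf E(\Lambda;\mathcal G)\le1+e^{2\eta\ell}\big(r_++r_-e^{a_0^2/2}\big)\le1+p^{2\eta}m^{-\eta/2}+pe^{-2\eta\ell}=o(p).$$
Markov's inequality proves the claim. Thus $\mathsf P_*\wedge(p/k_n)\mathsf P_0$ has mass tending to one whenever $k_n\to\infty$ slowly enough.

*Step 4: comparison with an active column.* In Case 1, $\mathsf P_*=\mathsf P_1$ and there is nothing to prove.

In Case 2, apply (S.6) with $f=a_0\gamma_\tau$, $f'=a\gamma_\tau$, $\lambda=\eta$ and $z=\eta\log s$. With $\mathsf P_{a_0\gamma_\tau}$-probability tending to one, uniformly in $\tau$,
$$d\mathsf P_{a_0\gamma_\tau}/d\mathsf P_{a\gamma_\tau}\le s^{1-5\eta}.$$
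Take $k_n\le s^{5\eta}$. Then
$$\mathsf P_*\wedge c_n\mathsf P_1\ge N^{-1}\sum_\tau\big(\mathsf P_{a_0\gamma_\tau}\wedge c_n\mathsf P_{a\gamma_\tau}\big),$$
and the right side has mass tending to one. Lemma 2 completes the proof. ∎

### S5. Proof of Theorem 2

Fix a smooth admissible function $\chi_0$ that equals one on $I\times\{0\}$. For $f\in C_c^\infty(\mathbb R)$, let $\mathcal Ef$ be $\chi_0$ times the function whose Fourier transform in $y$ is $e^{-v\sqrt{1+\zeta^2}}\hat f(\zeta)$. Then $\mathcal Ef$ is admissible, and Plancherel's identity gives
$$\|\nabla\mathcal Ef\|_{L^2(\mathcal Q)}\le K\|f\|_{H^{1/2}}.\tag{S.9}$$

*(i)* Extend $\phi_1$ to a Lipschitz function on $[0,\infty)$ that vanishes at zero. Choose $f_k\in C_c^\infty$ converging to $\phi_2$ in $H^{1/2}$.

The observed densities are bounded inside $\mathcal Q$. By (S.9), $\mathcal D\mathcal Ef_k$ therefore converges in mean square to a function $\psi_2$ that does not depend on $F$. Put $\psi=\phi_1'(A)+\psi_2$. Since $\tilde T$ has a bounded density on the base of $\mathcal Q$, passing to the limit in (3.1) gives
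$$E(X\psi)=\Gamma\boldsymbol\beta^\phi/\mu,\qquad E\psi^2\le K.$$

For variables of variance at most $K$, the median-of-means estimator with $\lceil8\log(1/\alpha)\rceil\le n$ blocks has error $O\{(\log(1/\alpha)/n)^{1/2}\}$ with probability at least $1-\alpha$ (Lugosi and Mendelson, 2019). Apply it to each coordinate of $X\psi$ with $\alpha=p^{-2}$, and call the result $\tilde y$. Compute $\widetilde{\mathbf X}$ from all $n$ subjects. With probability tending to one,
$$\|\tilde y-\Gamma\boldsymbol\beta^\phi/\mu\|_\infty+\|\widetilde{\mathbf X}-\Gamma/\mu\|_{\max}\le Km^{-1/2}.$$

Let $\hat{\boldsymbol\beta}$ minimize $\|\tilde y-\widetilde{\mathbf X}\boldsymbol\beta\|_\infty$ over $\|\boldsymbol\beta\|_1\le M$. Comparison with $\boldsymbol\beta^\phi$ gives $\|\Gamma(\hat{\boldsymbol\beta}-\boldsymbol\beta^\phi)\|_\infty\le Km^{-1/2}$. By (B), $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^\phi\|_\infty\le K'm^{-1/2}$ for a constant $K'$. Thresholding at $K'm^{-1/2}$ recovers the support when $c=3K'$.

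*(ii)* Perturb one covariate by a small multiple of $w=\mathcal Ef$. Its slope is that multiple of
$$\theta(f)=-\int\phi(t)\,w_y(t,0)\,dt=-\int\phi_2f'+O(\|f\|_{L^2}),$$
where we integrated the $\phi_1$ term by parts.

Suppose that $|\theta(f)|\le K\|f\|_{H^{1/2}}$ for all $f$. Then $\phi_2'\in H^{-1/2}$, and together with $\phi_2\in L^2$ this gives $\phi_2\in H^{1/2}$, a contradiction. By (S.5) and (S.9), we can therefore fix $f$ with $|\theta(f)|\ge c$ and $P_0\gamma[w]^2\le1/2$.

Use $m^{-1/2}w$ for one uniformly chosen covariate. For large $n$ this defines a law in $\mathcal L(F_0)$ whose only nonzero slope has size at least $cm^{-1/2}$. Under the law $\mathsf P_1$ of the active column, its likelihood ratio has mean
$$(1+P_0\gamma[w]^2/m)^n\le\sqrt p.$$
Lemma 2 applies with $s'=1$, $\mathsf P_*=\mathsf P_1$ and $k_n=p^{1/4}$. ∎

### S6. Proof of Remark 2

We use the randomization idea of Robins and Ritov (1997). Take any sampled law of $(X,T,C)$ used above. Add a covariate $W$ that is uniform on $(0,1)$ and independent of $X$ in the sample. For constants $U_0,\dots,U_{k-1}$, the variable
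$$W'=kW+U_{\lfloor kW\rfloor}\bmod1$$
is also uniform. Let $T$ be the $W'$-quantile of its conditional law given $X$. Draw $C$ from its law given $(X,T)$, and independently draw $A$ uniformly on $(0,T)$.

The law of $(X,T,C,A)$ is unchanged. Since $T$ is now a function of $(X,W)$, the time $C$ is independent of $(A,V)$ given $(X,W)$.

Give the $U$'s independent uniform priors. With probability at least $1-n^2/k$, the $n$ values $\lfloor kW_i\rfloor$ are distinct. On that event the $W_i'$ are independent uniform variables given the $W_i$. Taking $k=n^3$, the mixture is within $o(1)$ in total variation of the original experiment supplemented by independent noise. Both lower bounds allow randomized selectors, so they continue to hold. ∎
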